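\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}^{m,n}_{\mathrm{QCQP}}}
\newcommand{\FF}{\mathcal{F}^{m,n}_{\mathrm{QCQP}}}
\newcommand{\lo}{\mathrm{L}}
\newcommand{\up}{\mathrm{U}}

\title{On Representing Convex QCQPs via Graph Neural Networks:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex quadratically constrained quadratic program (QCQP) can be encoded as a tripartite graph on its variables, quadratic terms and constraints. Wu et al.\ showed that message-passing graph neural networks (GNNs) on this graph approximate the \textit{feasibility}, \textit{boundedness}, \textit{optimal value} and least-norm \textit{optimal solution} of the program, in probability under any distribution of instances. Their proof combines a Weisfeiler--Leman test, an averaging argument over color classes, an equivariant Stone--Weierstrass theorem and Lusin's theorem. We give a short proof that uses none of these. One message-passing layer performs one gradient step on a penalized objective, and the four targets are pointwise iterated limits of explicit functions of the result. The argument covers every convex instance and needs no constraint qualification. It also shows that one repeated layer with seven-dimensional node features suffices, whatever the problem size and accuracy.
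\end{abstract}

\section{Introduction}

\textit{Quadratically constrained quadratic programs} (QCQPs) ask for the minimum of a quadratic function subject to quadratic inequalities. The convex ones include \textit{linear programs} (LPs) and convex \textit{linearly constrained quadratic programs} (LCQPs), and they are a standard model in engineering \citep{boyd}. Large instances are costly to solve. This has motivated the use of \textit{graph neural networks} (GNNs) to predict solutions, and with it the question of what such networks can represent.

One line of work approaches the question through separation power. \citet{chenLP} proved that GNNs approximate the feasibility, value and solution of LPs, by showing that the Weisfeiler--Leman (WL) test determines these quantities. \citet{chenQP} did the same for convex LCQPs, and \citet{liSOCP} obtained a universality theorem for second-order cone programs. For convex QCQPs, \citet{wu} introduced a tripartite graph and proved the theorem studied here. They define a tripartite WL-test, match its separation power with that of their networks, and transfer solutions between indistinguishable instances by averaging over color classes. They then apply the equivariant Stone--Weierstrass theorem of \citet{azizian} on a symmetrized compact set supplied by Lusin's theorem.

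A second line of work shows that GNNs can imitate particular algorithms. Examples are interior-point methods for LPs and LCQPs \citep{qianLP,qianQP,xiong}, a primal-dual method for LCQPs \citep{yang}, and gradient steps on penalized semidefinite relaxations \citep{yau}. Two papers are closest to ours in method. \citet{liSmall} show that constant-width GNNs solve packing and covering LPs by simulating a variant of gradient descent on a potential function. \citet{qianSDP} follow the iterates of a first-order solver to prove that a higher-order WL-test is expressive enough for least-norm solutions of semidefinite programs.

We borrow the idea of simulation from the second line and use it to prove the full theorem of \citet{wu}. For this the algorithm must fit their architecture exactly. It must also cope with infeasible instances, unbounded instances, multiple optimal solutions, and the absence of Lagrange multipliers (as in $\min\{x : x^2\le 0\}$). Gradient descent does all of this once it is combined with two classical devices, the quadratic penalty \citep{courant,fiacco} and Tikhonov regularization \citep{tikhonov}. Our contributions are the following.

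\begin{itemize}
\item \textbf{Exact Simulation.} The four sub-layers of one tripartite layer evaluate a penalized objective and take a gradient step on it.
\item \textbf{Elementary Proof.} The theorem follows from this observation and two textbook convergence facts, each proved here in a few lines. We never compare two instances, and we use no density theorem. Measurability of the targets, a prerequisite for Lusin's theorem, is obtained as a by-product.
\item \textbf{Explicit Networks.} The networks have node features of dimension seven, repeat a single layer, and are specified by four numbers. Only the readout depends on the target.
\end{itemize}

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $a_+^2=(a_+)^2$. The norm $\|\cdot\|$ is Euclidean, and the entries of matrices $Q,Q^i$ are $q_{j,k},q^i_{j,k}$. By convention $(-\infty)_+=0$ and $\inf\emptyset=+\infty$.

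\section{Graph Representation of QCQPs}

The definitions in this section and in Section~\ref{sec:gnn} are those of \citet{wu}.

\subsection{Quadratically Constrained Quadratic Programs}

A convex QCQP with $n$ variables and $m$ constraints is a problem
\begin{equation}\label{eq:qcqp}
\begin{aligned}
\min_{x\in\R^n}\quad & f(x)\coloneqq\tfrac12x^\top Qx+p^\top x\\
\text{s.t.}\quad & r_i(x)\coloneqq\tfrac12x^\top Q^ix+(p^i)^\top x+b^i\le0\quad(i\in[m]),\qquad x^\lo\le x\le x^\up,
\end{aligned}
\end{equation}
with $Q,Q^i$ symmetric positive semidefinite, $x^\lo\in(\R\cup\{-\infty\})^n$ and $x^\up\in(\R\cup\{+\infty\})^n$. Let $\X$ be its feasible set, which is closed and convex, and let $\nu\coloneqq\inf_\X f$. The problem is \textit{infeasible} if $\nu=+\infty$, \textit{unbounded} if $\nu=-\infty$, and \textit{bounded} if $\nu$ is finite.

A convex quadratic function that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its infimum there \citep{luo}. Hence the optimal set of a bounded problem is nonempty, closed and convex, and it has a unique point $x^*$ of least norm. This fact is needed to state the theorem, and we use it only to know that $x^*$ exists.

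\subsection{Tripartite Representation of QCQPs}

The graph $G$ of \eqref{eq:qcqp} has three sets of nodes.
\begin{itemize}
\item \textbf{Variable nodes ($V_1$).} For $j\in[n]$, the node $u_j$ has feature $(p_j,x_j^\lo,x_j^\up)$.
\item \textbf{Quadratic nodes ($V_2$).} There is a node $v=v_{j,k}$ for each pair $j\le k$ such that one of $q_{j,k},q^1_{j,k},\dots,q^m_{j,k}$ is nonzero. Its feature is $a_v\coloneqq\kappa_vq_{j,k}$, where $\kappa_v=2$ if $j<k$ and $\kappa_v=1$ if $j=k$.\footnote{\citet{wu} index these nodes by $j\le k$ but print the off-diagonal case as ``$j>k$''. We read this as $j\ne k$.}
\item \textbf{Constraint nodes ($V_3$).} For $i\in[m]$, the node $c_i$ has feature $b^i$.
\end{itemize}
Edges are undirected, and weight $0$ means no edge. For $v=v_{j,k}$, the weight $w_{u_l,v}\in\{0,1,2\}$ is the number of times $l$ occurs in the pair $(j,k)$, and $w_{v,c_i}=\kappa_vq^i_{j,k}$. Finally, $w_{u_j,c_i}=p^i_j$. Writing $y_v\coloneqq x_jx_k$ for $v=v_{j,k}$, we therefore have
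\begin{equation}\label{eq:encoding}
f(x)=\sum_jp_jx_j+\frac12\sum_{v}a_vy_v,\qquad
r_i(x)=b^i+\sum_jw_{u_j,c_i}x_j+\frac12\sum_{v}w_{v,c_i}y_v .
\end{equation}

\begin{definition}[Space of convex QCQP-graphs]
$\GG$ is the set of graphs of all problems \eqref{eq:qcqp}. It carries the topology of the coefficient tuples, in which $\pm\infty$ are isolated values of the bounds, and the corresponding Borel $\sigma$-algebra.
\end{definition}

\section{Theoretical Results}

\subsection{Tripartite MP-GNNs}\label{sec:gnn}

A tripartite \textit{message-passing GNN} (MP-GNN) keeps a real vector $h$ at each node and has three parts.
\begin{itemize}
\item \textbf{Embedding layer.} The vector of a node in $V_l$ is initialized by applying a function $g^0_l$ to its feature.
\item \textbf{Message-passing layers.} Each of $T$ layers runs the following sub-layers in order, always reading the most recent vectors:
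\begin{align*}
\text{1.}\quad h^v&\gets g_1\Big(h^v,\ \sum_{u\in V_1}w_{u,v}f_1(h^u)\Big)&&(v\in V_2),\\
\text{2.}\quad h^c&\gets g_2\Big(h^c,\ \sum_{u\in V_1}w_{u,c}f_2(h^u),\ \sum_{v\in V_2}w_{v,c}f_3(h^v)\Big)&&(c\in V_3),\\
\text{3.}\quad h^v&\gets g_3\Big(h^v,\ \sum_{c\in V_3}w_{v,c}f_4(h^c)\Big)&&(v\in V_2),\\
\text{4.}\quad h^u&\gets g_4\Big(h^u,\ \sum_{c\in V_3}w_{u,c}f_5(h^c),\ \sum_{v\in V_2}w_{u,v}f_6(h^v)\Big)&&(u\in V_1).
\end{align*}
The functions $f_l,g_l$ may vary from layer to layer.
\item \textbf{Readout layer.} Let $S_l$ be the sum of the final vectors over $V_l$. A graph-level network ($s=1$) outputs $f_{\mathrm{out}}(S_1,S_2,S_3)$. A node-level network ($s=n$) outputs the vector with entries $f_{\mathrm{out}}(h^{u_j},S_1-h^{u_j},S_2,S_3)$, $j\in[n]$.
\end{itemize}

\begin{definition}[Spaces of GNNs]\label{def:gnn}
$\FF(\R^s)$ is the set of maps $\GG\to\R^s$ computed by such networks, with any depth $T$ and with continuous functions $g^0_l,f_l,g_l,f_{\mathrm{out}}$.
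\end{definition}

\begin{definition}[Target mappings]\label{def:targets}
The four target mappings are the blocks of
\[
\mathbf\Phi(G)=(\Phi_{\mathrm{feas}},\Phi_{\mathrm{bound}},\Phi_{\mathrm{opt}},\Phi_{\mathrm{sol}})(G)\coloneqq
\begin{cases}
(0,0,0,\mathbf0)&\text{if the problem is infeasible},\\
(1,0,0,\mathbf0)&\text{if it is unbounded},\\
(1,1,\nu,x^*)&\text{if it is bounded}.
\end{cases}
\]
Following \citet[Appendix B.2]{wu}, we set a target to zero where it would otherwise be undefined.
\end{definition}

\subsection{Universal approximation for convex QCQPs}

For $\lambda,\rho>0$, define the violation $D$ and the penalized objective $L=L_{\lambda,\rho}$ by
\begin{equation}\label{eq:L}
\begin{aligned}
D(x)&\coloneqq\sum_{i=1}^m r_i(x)_+^2+\sum_{j=1}^n\big[(x^\lo_j-x_j)_+^2+(x_j-x^\up_j)_+^2\big],\\
L(x)&\coloneqq f(x)+\lambda\|x\|^2+\rho D(x).
\end{aligned}
\end{equation}
Both are continuously differentiable on $\R^n$, and $D\ge0$ vanishes exactly on $\X$. Gradient descent with step $\eta>0$ produces the iterates
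\begin{equation}\label{eq:gd}
x^0=\mathbf0,\qquad x^{t+1}=x^t-\eta\nabla L(x^t).
\end{equation}
The following lemma contains all that we need to know about message passing.

\begin{lemma}[One layer is one gradient step]\label{lem:step}
Given $\lambda,\rho,\eta>0$, there are an embedding layer and a message-passing layer, built from continuous functions and with node vectors in $\R^7$, that have the following property on every instance. After $t\ge1$ repetitions of the message-passing layer,
\begin{itemize}
\item[(i)] the first coordinate at $u_j$ is $x^t_j$, for each $j\in[n]$;
\item[(ii)] the last coordinates of all nodes sum to $L(x^{t-1})$.
\end{itemize}
\end{lemma}

The first two sub-layers evaluate the monomials and the constraints, and the last two apply the chain rule in the reverse direction. A quadratic node sees only sums over its two variables, so it cannot tell them apart. This does no harm: the node recovers $x_jx_k$ from $x_j+x_k$ and $x_j^2+x_k^2$, and when it sends $x_j+x_k$ back, each variable can subtract its own value. The proof is in Appendix~\ref{app:lemma}.

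We deduce Theorem~1 of \citet{wu}. The last sentence below is an addition to their statement.

\begin{theorem}\label{thm:main}
Let $\mathbb P$ be a probability measure on $\GG$ and let $\delta,\varepsilon>0$. For each target mapping $\Phi:\GG\to\R^s$ of Definition~\ref{def:targets} there is $F\in\FF(\R^s)$ with
\[
\mathbb P\{\|F(G)-\Phi(G)\|>\delta\}<\varepsilon .
\]
Moreover, the four networks can be chosen to differ only in their readouts, to have node vectors in $\R^7$, and to repeat a single message-passing layer.\footnote{In the printed statement of \citet{wu}, $F$ is quantified before $\Phi$. One scalar output cannot approximate several different targets, and their proof fixes $\Phi$ first, as we do. Our last sentence shows that everything except the readout can be chosen before $\Phi$.}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Convexity plays no part in Lemma~\ref{lem:step}. It enters afterwards, to make gradient descent reach the global minimum of $L$ and to make the relevant minimizers unique. The counterexamples of \citet[Section 3.3]{wu} show that it cannot be dropped.

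\subsection{Discussions}

The functions that make up our layer do not depend on $m$ or $n$. The distribution and the tolerances affect only the choice of four numbers, one of which sets the depth. Like the original theorem, Theorem~\ref{thm:main} gives no bound on the depth. The number seven is the dimension of the node vectors in Definition~\ref{def:gnn}, where continuous update functions are allowed. Our updates are explicit piecewise polynomials, and we make no claim about the size of multilayer perceptrons that would approximate them.

\section{Conclusions}

Tripartite MP-GNNs represent convex QCQPs because they can run gradient descent on the function \eqref{eq:L}. In the limit, its minimum value reveals feasibility, boundedness and the optimal value, and its minimizer gives the least-norm solution. This yields a short proof of universal approximation with explicit networks. Finding the least depth needed on natural families of instances remains a question for future work.

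\appendix

\section{Detailed proof of main theorem}\label{app:main}

\subsection{Sketch of the proof}

\begin{itemize}
\item[(i)] \textbf{Networks.} By Lemma~\ref{lem:step}, a network can run gradient descent on $L$ and read out the resulting point and value.
\item[(ii)] \textbf{Pointwise limits.} On each instance, we recover the targets by running longer, then increasing $\rho$, then decreasing $\lambda$. A cutoff in the readout detects values that escape to $\pm\infty$.
\item[(iii)] \textbf{Probability.} Pointwise convergence implies convergence in probability.
\end{itemize}

\subsection{Gradient descent and penalties}

Both facts below are classical \citep[see, e.g.,][]{polyak,fiacco}. We prove them in the form we need.

\begin{proposition}[Gradient descent]\label{prop:gd}
Fix a convex QCQP and $\lambda,\rho>0$. Then $L$ has a unique minimizer $z$, and for all sufficiently small $\eta>0$ the iterates \eqref{eq:gd} satisfy
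\[
\|x^t-z\|^2\le\exp(-3\lambda\eta t)\,\|z\|^2\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
The function $a\mapsto a_+^2$ is convex and nondecreasing, so $f+\rho D$ is convex and $L$ is $2\lambda$-strongly convex. Thus $L$ has a unique minimizer $z$, with $\nabla L(z)=\mathbf0$ and $\nabla L(x)^\top(x-z)\ge2\lambda\|x-z\|^2$ for all $x$. The entries of $\nabla L$ are sums of products of polynomials and their positive parts, so they are locally Lipschitz. Hence there is $M>0$ with $\|\nabla L(x)\|\le M\|x-z\|$ on the ball $B=\{x:\|x-z\|\le\|z\|\}$. For $\eta\le\lambda/M^2$ and $x\in B$,
\[
\|x-\eta\nabla L(x)-z\|^2\le(1-4\lambda\eta+\eta^2M^2)\|x-z\|^2\le\exp(-3\lambda\eta)\|x-z\|^2 .
\]
Since $x^0\in B$, induction shows that all iterates lie in $B$ and satisfy the bound.
\end{proof}

\begin{proposition}[Penalty principle]\label{prop:penalty}
Let $C\subseteq\R^n$ be nonempty and closed. Let $g,h:C\to\R$ be continuous, where $g$ has bounded sublevel sets and $h\ge0$. For $\tau>0$ let $\zeta_\tau$ minimize $g+\tau h$ over $C$, with minimum value $\theta_\tau$. Then, as $\tau\to\infty$,
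\[
\theta_\tau\to\theta\coloneqq\inf\{g(x):x\in C,\ h(x)=0\}\in(-\infty,+\infty].
\]
If this infimum is attained at a unique point $\zeta$, then $\zeta_\tau\to\zeta$.
\end{proposition}

\begin{proof}
Both $g$ and $g+\tau h$ have compact sublevel sets, so they attain their minima. The values $\theta_\tau$ are nondecreasing in $\tau$ and at most $\theta$, so they have a limit $\bar\theta\le\theta$. If $\bar\theta=+\infty$, then $\theta=+\infty$, the function $h$ has no zero, and we are done. Otherwise $g(\zeta_\tau)\le\bar\theta$, so the points $\zeta_\tau$ stay in a compact subset of $C$, and
\[
0\le h(\zeta_\tau)\le(\bar\theta-\min\nolimits_Cg)/\tau\to0 .
\]
Hence cluster points exist as $\tau\to\infty$, and each cluster point $x$ satisfies $h(x)=0$ and $g(x)\le\bar\theta\le\theta$. So $\bar\theta=\theta$ and every cluster point attains the infimum, which gives both claims.
\end{proof}

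\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters $R$, $1/\lambda$, $\rho$ and $K$ range over the positive integers.

\medskip\noindent\textbf{Networks.} Let $\chi_R(\omega)\coloneqq\min\{1,(R-\omega)_+\}$, and define the continuous map
\[
\Theta_R(\omega,x)\coloneqq\big(\chi_R(\omega),\ \chi_R(|\omega|),\ \chi_R(|\omega|)\,\omega,\ \chi_R(|\omega|)\,x\big),\qquad(\omega,x)\in\R\times\R^n .
\]
For every $x$ it satisfies
\begin{equation}\label{eq:cutoff}
\Theta_R(\omega,x)=
\begin{cases}
(0,0,0,\mathbf0)&\text{if }\omega\ge R,\\
(1,0,0,\mathbf0)&\text{if }\omega\le-R,\\
(1,1,\omega,x)&\text{if }|\omega|\le R-1.
\end{cases}
\end{equation}
Run \eqref{eq:gd} with $\eta=1/K$ for $T=K^2$ steps, and put
\[
\mathbf F_{R,\lambda,\rho,K}(G)\coloneqq\Theta_R\big(L(x^{T-1}),x^T\big).
\]
After $T$ copies of the layer in Lemma~\ref{lem:step}, the value $L(x^{T-1})$ is the last coordinate of $S_1+S_2+S_3$. Both kinds of readout can form this sum, and the node-level readout also sees $x^T_j$. So the four blocks of $\mathbf F_{R,\lambda,\rho,K}$ are computed by networks of the form claimed in the theorem.

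\medskip\noindent\textbf{Pointwise limits.} We claim that for every $G\in\GG$,
\begin{equation}\label{eq:limit}
\lim_{R\to\infty}\ \lim_{\lambda\to0}\ \lim_{\rho\to\infty}\ \lim_{K\to\infty}\ \mathbf F_{R,\lambda,\rho,K}(G)=\mathbf\Phi(G),
\end{equation}
where each of the limits exists in $\R^{n+3}$.

Let $z_{\lambda,\rho}$ and $\nu_{\lambda,\rho}$ be the minimizer and minimum of $L_{\lambda,\rho}$. As $K\to\infty$ we have $\eta\to0$ and $\eta(T-1)\to\infty$. By Proposition~\ref{prop:gd}, both $x^{T-1}$ and $x^T$ tend to $z_{\lambda,\rho}$, so the innermost limit is $\Theta_R(\nu_{\lambda,\rho},z_{\lambda,\rho})$. Next apply Proposition~\ref{prop:penalty} with $C=\R^n$, $h=D$, $\tau=\rho$ and the strongly convex function $g=f+\lambda\|\cdot\|^2$. It gives
\[
\nu_{\lambda,\rho}\to\nu_\lambda\coloneqq\inf_{x\in\X}\big(f(x)+\lambda\|x\|^2\big)\qquad(\rho\to\infty).
\]
If $\X\ne\emptyset$, this infimum is attained at a unique point $z_\lambda$. Then $z_{\lambda,\rho}\to z_\lambda$, and the limit in $\rho$ is $\Theta_R(\nu_\lambda,z_\lambda)$. Also, $\nu_\lambda$ decreases to $\nu$ as $\lambda\to0$, because the infima over $\lambda$ and over $x$ commute. We now use the three cases of \eqref{eq:cutoff}.
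\begin{itemize}
\item \textit{Infeasible instances.} Here $\nu_\lambda=+\infty$, so the limit in $\rho$ is $(0,0,0,\mathbf0)$ for all $R$ and $\lambda$.
\item \textit{Unbounded instances.} Here $\nu_\lambda\to-\infty$, so the limit in $\lambda$ is $(1,0,0,\mathbf0)$ for all $R$.
\item \textit{Bounded instances.} The point $z_\lambda$ minimizes $\|x\|^2+\lambda^{-1}(f(x)-\nu)$ over $\X$. Proposition~\ref{prop:penalty} with $C=\X$, $g=\|\cdot\|^2$, $h=f-\nu$ and $\tau=1/\lambda$ gives $z_\lambda\to x^*$. So the limit in $\lambda$ is $\Theta_R(\nu,x^*)$, which equals $(1,1,\nu,x^*)$ once $R\ge|\nu|+1$.
\end{itemize}
This proves \eqref{eq:limit}.

\medskip\noindent\textbf{Probability.} By \eqref{eq:L}, $L(x)$ and $\nabla L(x)$ are jointly continuous in $(G,x)$, so $\mathbf F_{R,\lambda,\rho,K}$ is continuous in $G$. Its successive limits in \eqref{eq:limit}, which we denote by $\mathbf F_{R,\lambda,\rho}$, $\mathbf F_{R,\lambda}$, $\mathbf F_R$ and $\mathbf\Phi$, are therefore Borel measurable. A pointwise convergent sequence of measurable maps converges in probability. We can thus choose first $R$, then $\lambda$, then $\rho$, then $K$, so that each of
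\[
\|\mathbf\Phi-\mathbf F_R\|,\qquad
\|\mathbf F_R-\mathbf F_{R,\lambda}\|,\qquad
\|\mathbf F_{R,\lambda}-\mathbf F_{R,\lambda,\rho}\|,\qquad
\|\mathbf F_{R,\lambda,\rho}-\mathbf F_{R,\lambda,\rho,K}\|
\]
exceeds $\delta/4$ with probability less than $\varepsilon/4$. The triangle inequality and the union bound give
\[
\mathbb P\{\|\mathbf F_{R,\lambda,\rho,K}(G)-\mathbf\Phi(G)\|>\delta\}<\varepsilon ,
\]
and the same bound follows for each of the four blocks.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:lemma}

\begin{proof}
\textbf{The gradient.} Encode the lower bound of $x_j$ by $(\alpha^\lo_j,\beta^\lo_j)=(1,x^\lo_j)$ if it is finite and by $(0,0)$ otherwise. Define $(\alpha^\up_j,\beta^\up_j)$ in the same way. This encoding is continuous, since the infinite values are isolated. Put
\[
\varphi_j(\xi)\coloneqq p_j\xi+\lambda\xi^2+\rho\,(\beta^\lo_j-\alpha^\lo_j\xi)_+^2+\rho\,(\alpha^\up_j\xi-\beta^\up_j)_+^2 .
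\]
Both $\varphi_j(\xi)$ and $\varphi_j'(\xi)$ are continuous functions of $(\xi,p_j,\alpha^\lo_j,\beta^\lo_j,\alpha^\up_j,\beta^\up_j)\in\R^6$, given by the same formulas for every $j$. By \eqref{eq:encoding} and \eqref{eq:L}, the function $L$ is a sum with one term for each node:
\begin{equation}\label{eq:split}
L(x)=\sum_j\varphi_j(x_j)+\sum_v\tfrac12a_vy_v+\sum_i\rho\,r_i(x)_+^2 .
\end{equation}
For $v=v_{k,l}$ let $s_v\coloneqq x_k+x_l$. Then for every $j$,
\[
\partial y_v/\partial x_j=w_{u_j,v}\,(s_v-x_j).
\]
Indeed, both sides are $0$ if $j\notin\{k,l\}$, are the other variable of the pair if $j$ occurs once, and are $2x_j$ if $j=k=l$. Define
\begin{equation}\label{eq:mult}
\mu_i\coloneqq2\rho\,r_i(x)_+,\qquad\gamma_v\coloneqq\frac12\Big(a_v+\sum_iw_{v,c_i}\mu_i\Big).
\end{equation}
Differentiating \eqref{eq:split}, with $r_i$ written as in \eqref{eq:encoding}, we obtain
\begin{equation}\label{eq:grad}
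\frac{\partial L}{\partial x_j}(x)=\varphi_j'(x_j)+\sum_iw_{u_j,c_i}\mu_i+\sum_vw_{u_j,v}\gamma_vs_v-x_j\sum_vw_{u_j,v}\gamma_v .
\end{equation}

\medskip\noindent\textbf{The layer.} We label the coordinates of the node vectors as follows:
\[
h^{u_j}=(x_j,p_j,\alpha^\lo_j,\beta^\lo_j,\alpha^\up_j,\beta^\up_j,\ell_{u_j}),\quad
h^v=(a_v,s_v,y_v,\gamma_v,0,0,\ell_v),\quad
h^{c_i}=(b^i,\mu_i,0,0,0,0,\ell_{c_i}).
\]
The embedding fills in $p_j$, the encoded bounds, $a_v$ and $b^i$, and sets all other coordinates to zero. In particular, the variable nodes start with $x^0=\mathbf0$. Suppose that they hold a point $x$ when a layer begins. The sub-layers act as follows, leaving unchanged every coordinate that is not assigned.
\begin{enumerate}
\item Take $f_1(h^{u_j})=(x_j,x_j^2)$. The node $v=v_{k,l}$ receives $(\sigma_1,\sigma_2)=(x_k+x_l,\ x_k^2+x_l^2)$; this also holds for $k=l$, where the edge has weight $2$. It stores $s_v=\sigma_1$, $y_v=(\sigma_1^2-\sigma_2)/2$ and $\ell_v=\frac12a_vy_v$.
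\item Take $f_2(h^{u_j})=x_j$ and $f_3(h^v)=y_v/2$. By \eqref{eq:encoding}, the node $c_i$ obtains $r_i(x)$ by adding $b^i$ to its two incoming sums. It stores $\mu_i=2\rho\,r_i(x)_+$ and $\ell_{c_i}=\rho\,r_i(x)_+^2$.
\item Take $f_4(h^{c_i})=\mu_i$. The node $v$ receives $\sum_iw_{v,c_i}\mu_i$ and stores $\gamma_v$ as in \eqref{eq:mult}.
\item Take $f_5(h^{c_i})=\mu_i$ and $f_6(h^v)=(\gamma_vs_v,\gamma_v)$. The node $u_j$ receives exactly the three sums in \eqref{eq:grad}. It stores $\ell_{u_j}=\varphi_j(x_j)$ and then replaces $x_j$ by $x_j-\eta\,\frac{\partial L}{\partial x_j}(x)$.
\end{enumerate}
Every message and update function is continuous, is shared by all nodes of its type, and is determined by $\lambda,\rho,\eta$. When the layer ends, the variable nodes hold $x-\eta\nabla L(x)$, and by \eqref{eq:split} the coordinates $\ell$ sum to $L(x)$. Claims (i) and (ii) follow by induction on $t$.
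\end{proof}

\end{document}
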